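# The Capacity Cost of Flagging Unknown Barcodes in Binary Digital PCR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Digital PCR can quantify more analytes than it has color channels when nonspecific probes are read a few at a time in separate wells. With $G$ wells and $M$ channels, up to $(2^M-1)G$ barcodes can be quantified, provided that the sample holds nothing outside the panel. We ask how many remain when the assay must also verify this proviso. We assume error-free binary readout, one probe per channel, and freely assignable barcodes. A panel is *self-certifying* if no other sample, whatever its barcodes, gives the same outcome distributions as a sample on the panel. For fixed $M\ge2$ and $P\ge C(M)\sqrt G\log G$ probes, we prove that the largest such panel has

$$(2^M-M-1)G+\min(P,\,MG/2)-O(G^{2/3}\log G)$$

barcodes. In this range, flagging is asymptotically free when $P\le MG/2$. With unlimited probes, it asymptotically costs half an analyte per channel in each well. With two channels and $P\ge G\ge2$, the capacity is exactly $2G-1$. In particular, no four two-channel wells can certify nine barcodes, whereas five wells and five probes can.

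---

A multiplexed diagnostic is designed around a list of organisms, but a patient may carry one that is not on the list. If each sensor is specific, that organism is simply missed. If sensors are shared among analytes, it can be reported as a mixture of other organisms.

Kota et al. introduced an assay in which this distinction matters [1], building on their Sparse Poisson Recovery algorithm [2]. Nonspecific probes give each 16S gene a binary barcode, and each well reads only a few of the probes. They gave a rank condition for identifiability and the count $N\le(2^M-1)G$ for $N$ analytes. They also proposed a goodness-of-fit test to flag bacteria outside the panel. They did not examine whether quantification and flagging compete for the same measurements.

The relevant geometry has been studied elsewhere. Uniqueness of nonnegative solutions of linear systems is governed by faces of polytopes [3], and here the polytope is the marginal polytope of a binary hierarchical model. Kahle proved that any $2^M-1$ of its vertices span a face when all margins of order $M$ are observed [4]. Montúfar studied its simplex faces, called S-sets, and described them for independence models [5]. Pairwise margins have classical cycle and clique inequalities [6,7]. These results concern prescribed families of margins. To our knowledge, the largest simplex face obtainable from a given *number* of margins has not been determined.

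In this work, we determine it to leading order for every fixed $M\ge 2$ and show that it governs the capacity of an assay that flags every unknown barcode. We first prove an upper bound, which holds even if flagging is required only for samples with at most two barcodes. We then construct panels that match the bound and flag unknown barcodes against every background. Finally, we give exactly optimal designs for two-, four- and six-channel instruments and revisit the assay of ref 1.

## THEORETICAL SECTION

**Assay Model.** A *barcode* is a vector $b\in\{0,1\}^P$ that records which probes bind to a molecule. A *design* consists of wells $S_1,\dots,S_G\subseteq\{1,\dots,P\}$, each reading at most $M$ probes, with every probe read somewhere. The wells are the sensor groups of ref 1.

A *sample* $\lambda$ assigns a rate $\lambda_b\ge0$ to each nonzero barcode. A droplet independently captures $\mathrm{Poisson}(\lambda_b)$ copies of each $b$. In well $g$, it reports which probes of $S_g$ bind at least one captured molecule. The *data* of a sample are its $G$ outcome distributions.

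**Self-Certifying Panels.** A *panel* $\mathcal B$ is a set of nonzero barcodes, and a sample is *on the panel* if it is supported on $\mathcal B$. The panel is *identifiable* if distinct samples on it have distinct data. It is *self-certifying* if, in addition, no sample containing an outside barcode has the data of a sample on the panel.

Let $N^*(M,G,P)$ be the largest size of a self-certifying panel over designs with at most $G$ wells and at most $P$ probes. An unknown organism whose barcode is zero, or equals a panel barcode, cannot be flagged even by a $P$-channel instrument. Our guarantees cover all other barcodes.

## RESULTS AND DISCUSSION

**Overview of the Approach.** The obstacle to flagging is recombination. Suppose that a well has probes read nowhere else. Two barcodes that agree on its remaining probes can exchange their private parts without changing any measurement. Wells must therefore share probes, and shared probes duplicate information. We show that reading almost every probe exactly twice gives the best balance. Complete proofs are in the Supporting Information.

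**Capacity of the System.** Define

$$U=(2^M-M-1)G+\min(P,\,MG/2).$$

**Theorem 1.** *Let $M\ge2$, $G\ge2$ and $P\ge M$. Then $N^*(M,G,P)<U$. Moreover, there is a constant $C=C(M)$ such that, whenever $P\ge C\sqrt G\log G$,*

$$N^*(M,G,P)\ge U-C\,G^{\theta}\log G,$$

*where $\theta=1/2$ for even $M$ and $\theta=2/3$ for odd $M$.*

An identifiable panel has at most $(2^M-M-1)G+P$ barcodes, so flagging has no leading-order cost for $C\sqrt G\log G\le P\le MG/2$. Further probes can enlarge an identifiable panel but give no leading-order gain to a self-certifying one. With unlimited probes,

$$\lim_{G\to\infty}N^*/G=2^M-1-M/2 .$$

The limiting capacities per well for two, four and six channels are 2, 13 and 60, compared with 3, 15 and 63 without flagging.

The count $(2^M-1)G$ can be attained only when the wells share no probes. Such designs certify at most $2^M-1$ barcodes, however many wells they have (Lemma S2.2). This special case also follows from Montúfar's description of independence models [5].

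**Exactly Optimal Designs.**

**Theorem 2.** *(i) If $P\ge G\ge2$, then $N^*(2,G,P)=2G-1$.*

*(ii) If $P>M\ge2$ and there are $G$ subsets of size $M$ that contain each pair of the $P$ probes exactly once, then $N^*(M,G,P)=(2^M-M-1)G+P-1$.*

Part (i) arranges the probes in a ring and reads each adjacent pair. Its certificate is a cycle inequality [6,7]. Applying part (ii) to the projective planes of orders 3 and 5 gives the last two rows below.

| Channels | Wells | Probes | Count $(2^M-1)G$ | Exact $N^*$ |
|---|---|---|---|---|
| 2 | 4 | 5 | 12 | 7 |
| 2 | 5 | 5 | 15 | 9 |
| 4 | 13 | 13 | 195 | 155 |
| 6 | 31 | 31 | 1953 | 1797 |

**Consequences for the Nine-Barcode Assay.** The assay of ref 1 identifies nine barcodes with five probes in four two-channel wells. Its data depend on at most nine linear statistics, one for each probe and one for each pair read. The panel spans all of them. Thus, if all nine panel rates are positive, a sufficiently small amount of *any* outside barcode is absorbed exactly into a change of those rates.

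Masking also occurs in sparse samples. By Lemma S2.2, some sample with at most two barcodes, at least one of them outside the panel, has exactly the data of a sample on the panel.

This is consistent with the perfect flagging in the simulations of ref 1. There, the unknown organism was a panel member removed from the database. Full rank places it outside the span of the other eight, so this test cannot reveal masking.

A fifth well suffices if the barcodes can be reassigned. The five-probe ring certifies

$$10000,\ 11000,\ 11100,\ 11110,\ 11111,\ 01111,\ 00111,\ 00011,\ 00001.$$

**Designs with Fewer Probes.** Flagging remains asymptotically free in regimes where probes are much scarcer than wells.

**Theorem 3.** *Fix $2\le t\le M$. There is a constant $C=C(M)$ such that, if $G\to\infty$ with $P\ge CG^{1/t}\log G$ and $P^{t-1}=o(G)$, then*

$$N^*(M,G,P)=(1+o(1))\,G\sum_{j=t}^M\binom Mj .$$

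*The largest identifiable panel has the same asymptotic size.*

**Flagging with Finitely Many Droplets.** Each of our designs supplies one statistic that vanishes on the panel and is at least the total outside rate otherwise. For fixed $M$ and total rate at most $\Lambda$, an outside rate of $\varepsilon\le1$ is detected with error probability at most $\delta\le 1/2$ from $\mathrm{poly}(G)\,e^{2\Lambda}\varepsilon^{-2}\log(1/\delta)$ droplets per well (Proposition S5.1).

## CONCLUSIONS

We have determined to leading order how much multiplexing survives when a binary partitioning assay must rule out unknown barcodes. With unlimited probes and many wells, the cost is $M/2$ analytes per well.

The results have several limits. First, the upper bounds apply to any barcodes, but the constructions assume that probes realizing the prescribed barcodes can be found. Second, the general construction is asymptotic, and we have not determined the true size of the error term in Theorem 1. The designs of Theorem 2 are better suited to small plates. Third, thresholding errors, amplitude multiplexing and several probes on one channel lie outside the model.

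---

# Supporting Information

## S1 Theory: A Criterion for Self-Certification

### S1.1 Notation

The *pattern* of $b$ in well $g$ is its restriction $b|_g$ to $S_g$. Let $\mathcal V$ be the space of functions on $\{0,1\}^P$ of the form $\sum_g f_g(b|_g)$. Let $\mathcal V_0=\{f\in\mathcal V:f(0)=0\}$, and write $\langle f,\lambda\rangle=\sum_b f(b)\lambda_b$.

The monomials $\prod_{i\in F}b_i$, with $F$ nonempty and contained in some well, form a basis of $\mathcal V_0$. For a panel $\mathcal B$, we put $N=|\mathcal B|$ and $\mathcal T=\mathcal B\cup\{0\}$. Constants in $O(\cdot)$ depend only on $M$.

### S1.2 Reduction to Linear Statistics

**Lemma S1.1.** *Samples $\lambda,\lambda'$ have the same data if and only if $\langle f,\lambda\rangle=\langle f,\lambda'\rangle$ for every $f\in\mathcal V_0$.*

*Proof.* For nonempty $S\subseteq S_g$, let $\phi_S(b)=1-\prod_{i\in S}(1-b_i)$. The probability that no probe in $S$ fires is $\exp(-\langle\phi_S,\lambda\rangle)$. These probabilities determine the outcome distribution by inclusion–exclusion, and the functions $\phi_S$ span $\mathcal V_0$. □

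The next lemma is the standard description of simplex faces (compare ref 5, Lemma 7), adapted to the fact that the zero barcode is invisible.

**Lemma S1.2.** *A panel is identifiable if and only if*

*(a) every real function on $\mathcal T$ is the restriction of a member of $\mathcal V$.*

*It is self-certifying if and only if (a) holds and*

*(b) some nonnegative $h\in\mathcal V$ has zero set exactly $\mathcal T$.*

*Any nonempty set $\mathcal T\subseteq\{0,1\}^P$ satisfying (a) and (b) yields a self-certifying panel of size $|\mathcal T|-1$.*

*Proof.* Let $v_b$ denote evaluation at $b$ on $\mathcal V_0$. Since $\mathcal V$ contains the constants, (a) says that the $v_b$, $b\in\mathcal B$, are linearly independent. Independence gives identifiability by Lemma S1.1. Conversely, the positive and negative parts of a dependence are distinct samples with equal data.

Under (b), we have $h\in\mathcal V_0$, and $\langle h,\lambda\rangle=0$ exactly when $\lambda$ is on the panel. So (a) and (b) give self-certification.

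Now suppose that the panel is self-certifying. No nontrivial nonnegative combination of outside vectors $v_c$ lies in $W=\mathrm{span}\{v_b:b\in\mathcal B\}$. Otherwise, moving the negative terms across would give a sample containing an outside barcode with the data of a sample on the panel. Gordan's theorem states that if finitely many vectors have no nontrivial nonnegative dependence, some linear functional is positive on all of them. Applying it modulo $W$ gives $h$.

Finally, $\mathcal V$ is invariant under addition of a fixed barcode modulo 2. We may therefore translate any member of $\mathcal T$ to zero. □

In particular, an identifiable panel has $N\le\dim\mathcal V_0$. Counting monomials gives, for $2\le t\le M$,

$$N\le\sum_{j=1}^{t-1}\binom Pj+G\sum_{j=t}^M\binom Mj. \tag{S1}$$

## S2 The Upper Bound

A probe is *private* if exactly one well reads it and *shared* otherwise. Let $P_{\rm sh}$ be the number of shared probes, so that $P_{\rm sh}\le\min(P,MG/2)$.

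Call an identifiable panel *pair-safe* if no sample with at most two barcodes, at least one of them outside the panel, has the data of a sample on the panel. Self-certifying panels are pair-safe.

**Lemma S2.1.** *Let the panel be pair-safe. If $b,b'\in\mathcal T$ agree on the shared probes of well $g$, then they agree on its private probes or they agree outside $S_g$.*

*Proof.* Suppose that neither holds. Exchange the values of $b$ and $b'$ on the private probes of $g$, obtaining $c$ and $c'$. The four barcodes are distinct, and each well sees the same two patterns from $\{b,b'\}$ as from $\{c,c'\}$.

Give unit rate to the nonzero members of each pair. The two samples are distinct and have the same data, and the first is on the panel. If the second is also on the panel, identifiability fails. If it is not, pair-safety fails. □

**Lemma S2.2.** *A pair-safe panel with $N\ge2^M$ satisfies $P_{\rm sh}>0$ and*

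$$N\le(2^M-M-1)G+P_{\rm sh}\le U. \tag{S2}$$

*Proof.* Fix a well $g$ that reads $m$ probes, of which $q$ are private. Since $|\mathcal T|>2^M$, two distinct members $b,b'$ of $\mathcal T$ have the same pattern in $g$. Let $s$ be its shared part and $u$ its private part.

Any member of $\mathcal T$ with shared part $s$ differs outside $S_g$ from at least one of $b,b'$. By Lemma S2.1, its private part is $u$. Hence the $2^q-1$ patterns $(s,u')$ with $u'\ne u$ never occur in $\mathcal T$. If no probe were shared, each well would show only one pattern on $\mathcal T$, forcing $|\mathcal T|=1$. Thus $P_{\rm sh}>0$.

Consider two subspaces of the functions of $b|_g$:

- $A_g$ consists of the affine functions of the shared probes and has dimension $1+m-q$.
- $K_g$ consists of the functions supported on the missing patterns above and has dimension $2^q-1$.

A member of $A_g\cap K_g$ depends only on the shared part. It vanishes when that part differs from $s$, and it vanishes at $(s,u)$. So $A_g\cap K_g=0$, and a complement $C_g$ of $A_g\oplus K_g$ has dimension

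$$(2^m-m-1)-(2^q-q-1)\le2^M-M-1 .$$

Each $K_g$ vanishes on $\mathcal T$. The restriction of $\mathcal V$ to $\mathcal T$ is therefore spanned by the constant function, the $P_{\rm sh}$ shared coordinates, and the spaces $C_g$. By condition (a), its dimension is $N+1$, which proves (S2). □

For $M=2$ and $G=4$, we have $U\le8$. No nine-barcode panel in four two-channel wells is therefore pair-safe, as claimed in the main text.

**Proof of the upper bound in Theorem 1.** Since $U$ is nondecreasing in $G$ and $P$, and $U\ge2(2^M-M-1)+M>2^M-1$, it suffices to treat a panel with $N\ge2^M$ whose design has exactly $G$ wells and $P$ probes.

If some probe is private, then $P_{\rm sh}<\min(P,MG/2)$, and (S2) gives $N<U$.

If no probe is private, then $P\le MG/2$, and counting monomials gives $\dim\mathcal V\le U+1$. The set $\mathcal T$ is not the whole cube. Otherwise, (a) would put the product of all coordinates in $\mathcal V$, so one well would read every probe and $N<2^M$. The function $h$ in (b) is thus nonzero and vanishes on $\mathcal T$. It follows that $N+1\le\dim\mathcal V-1\le U$. □

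## S3 Exactly Optimal Designs

**Proof of Theorem 2.** In part (i), $U=2G$. In part (ii), every probe lies in at least two subsets, so $U=(2^M-M-1)G+P$. By the upper bound, it suffices in each case to find a set of size $U$ satisfying (a) and (b).

(i) Use $G$ probes and the wells $\{1,2\},\dots,\{G-1,G\},\{G,1\}$. Define

$$d(b)=\sum_{i<G}\mathbf 1[b_i\ne b_{i+1}]+\mathbf 1[b_G=b_1].$$

A cyclic binary word changes value an even number of times, so $d(b)$ is odd. Hence $h=(d-1)/2$ is a nonnegative integer-valued member of $\mathcal V$.

It vanishes exactly when one term of $d$ is nonzero. Choosing that term, and one of the two patterns that make it nonzero, determines $b$. There are thus $2G$ zeros. Each is the only zero showing its chosen pattern in its chosen well, which gives (a).

(ii) Use the given subsets as wells, and identify $b$ with its support. We use an Euler characteristic count, in the spirit of the inclusion–exclusion bounds of ref 8:

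$$h(b)=1-|b|+\sum_g\max(|b\cap S_g|-1,\,0).$$

Then $h(\emptyset)=1$. For nonempty $b$, form the bipartite incidence graph between the probes in $b$ and the wells that meet $b$. It is connected because every two probes share a well. The value $h(b)$ is its number of edges minus its number of vertices plus one. So $h(b)\ge0$, with equality exactly when the graph is a tree.

If $b$ lies in one well, the graph is a tree. Otherwise, take two probes of $b$ and a third outside their common well. These three lie on a 6-cycle.

The zero set $\mathcal T$ therefore consists of the nonempty subsets of wells, and $|\mathcal T|=P+(2^M-M-1)G$. The monomials indexed by $\mathcal T$ belong to $\mathcal V$. Their evaluation matrix on $\mathcal T$, ordered by size, is unitriangular, which gives (a). □

## S4 The General Construction

The construction adapts the idea of a minimally unsatisfiable formula, in which each clause is the only one violated by some assignment [9]. We build local rules that can be violated one at a time, and then force a violation. Each possible violation contributes one barcode.

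### S4.1 Definitions

**Definition S4.1 (Rule System).** A *rule system* is a design with a set of *permitted* patterns in each well and a set of probes called *terminals*. A *fault* is a pair $(w,\pi)$ in which the pattern $\pi$ is not permitted in well $w$. We require two properties.

- *Flexibility.* Each fault $(w,\pi)$ has a specified *witness*, a barcode that shows $\pi$ in $w$ and permitted patterns in all other wells.
- *Rigidity.* For each $w$, two barcodes that agree on the terminals and show permitted patterns in all wells other than $w$ are equal.

**Definition S4.2 (Decoder).** Assign distinct $\ell$-bit addresses to the faults. A *decoder* is a circuit of two-input NAND gates on $\ell$ inputs. One output states whether the input is an address. If it is, the other outputs give the terminal values of the corresponding witness.

### S4.2 From Faults to Barcodes

**Lemma S4.3.** *Suppose that a rule system has $F\ge1$ faults, $T$ terminals, and a decoder with $s$ gates and $\ell$ inputs. Adding $s+\ell$ probes and $O(s+\ell+T)$ wells, each reading at most two probes, gives a design with a self-certifying panel of size $F-1$.*

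*Proof.* Add a probe for each input and each gate. Add wells that read each input, each pair of wires of a gate, and each terminal together with its decoder output.

For a gate with inputs $x,y$ and output $1-u$, use Rosenberg's penalty [10],

$$xy-2(x+y)u+3u.$$

On binary values it is a nonnegative integer, and it is zero exactly when $u=xy$. Let $Q$ be the sum of all gate penalties, the squared differences between the terminals and their decoder outputs, and one minus the validity output. Then $Q\in\mathcal V$ is a nonnegative integer. It vanishes exactly when the input is an address, all gates are correct, and the terminals match the addressed witness.

Let $d(b)$ count the original wells in which $b$ shows a pattern that is not permitted. If $Q(b)=0$, then $d(b)\ge1$. Otherwise, rigidity would make $b$ equal to the addressed witness on the original probes, although that witness shows a fault.

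Let $\sigma(b)\in\{0,\dots,2^\ell-1\}$ be the integer spelled by the input bits. It is linear, so $\sigma\in\mathcal V$. For each fault, define

$$\mathcal X_{w,\pi}=\{b:Q(b)=0,\ d(b)=1,\ b|_w=\pi\}.$$

This set contains the witness, extended by its address and the correct gate values. The function $\sigma$ is injective on it, because the address determines the gates and terminals, and rigidity determines the rest.

Let $\mu(w,\pi)$ be the minimum of $\sigma$ on $\mathcal X_{w,\pi}$, attained at the unique barcode $b^{w,\pi}$. Set $\mu=0$ on permitted patterns. With $R=2^{\ell+1}$, define

$$h=R(2Q+d-1)+\sigma-\sum_w\mu(w,b|_w)\in\mathcal V,$$

where $w$ runs over the original wells. The last sum is at most $d(R/2-1)$. There are three cases.

- If $Q\ge1$, then $h\ge R(1+d)-dR/2>0$.
- If $Q=0$ and $d\ge2$, then $h>R(d-1)-dR/2\ge0$.
- If $Q=0$ and $d=1$, with fault $(w,\pi)$, then $h=\sigma-\mu(w,\pi)\ge0$, with equality only at $b^{w,\pi}$.

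Thus $h\ge0$, and its zeros are the $F$ distinct barcodes $b^{w,\pi}$. Among them, only $b^{w,\pi}$ shows $\pi$ in $w$. This gives (a), and Lemma S1.2 applies. □

### S4.3 Two Rule Systems

The first system uses few probes. Its wells are the polynomial set family of Kautz and Singleton [11], taken over the integers.

**Lemma S4.4.** *For $2\le t\le M$ and $G'\ge2$, there is a rule system with $G'$ wells, $O(G'^{1/t})$ probes, and $\sum_{j\ge t}\binom Mj$ faults per well. It permits the zero pattern everywhere and has a decoder with $O(\log G')$ inputs and $O(G'^{1/t}\log G')$ gates.*

*Proof.* Let $n=\lceil G'^{1/t}\rceil$. Index the wells by the first $G'$ vectors $a\in\{0,\dots,n-1\}^t$ in lexicographic order. Well $a$ reads the probes labeled

$$\big(j,\ a_0+a_1j+\dots+a_{t-1}j^{t-1}\big),\qquad j=1,\dots,M.$$

There are $O(n)$ probes, and two wells share fewer than $t$ of them. Permit the patterns with fewer than $t$ ones. Make every probe a terminal, which gives rigidity. The witness of $(a,\pi)$ equals $\pi$ on well $a$ and zero elsewhere, so it shows fewer than $t$ ones in every other well.

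The address is $(a,\pi)$. Checking it and evaluating the polynomial at $j=1,\dots,M$ takes $O(\log^2G')$ gates. Each terminal then needs one comparison of $O(\log G')$-bit integers and one bit of $\pi$. □

The second system reads almost every probe exactly twice.

**Lemma S4.5.** *For $M\ge2$ and $G'\ge2$, there is a rule system with $W$ wells, where $G'-O(G'^\theta)\le W\le G'$, and $(2^M-1-M/2)W$ faults. It has $T=O(G'^\theta)$ terminals and at most $MW/2+T$ probes. It permits the zero pattern everywhere and has a decoder with $O(\log G')$ inputs and $O(G'^\theta\log G')$ gates.*

*Proof.* If $M$ is even, write $M=2r$ and set $L=\lfloor\sqrt{G'}\rfloor$. If $M$ is odd, write $M=2r+3$ and set $n=\lfloor G'^{1/3}\rfloor$ and $L=2n^2$. Let $K=\lfloor G'/L\rfloor$. Arrange $W=KL$ wells in $K$ layers, labeled $(k,p)$ with $1\le k\le K$ and $1\le p\le L$.

*Threads.* For $s\in\{0,\dots,r-1\}$ and an integer $c$, the *thread* $(s,c)$ consists of the wells with $p+sk=c$, ordered by $k$. We discard empty threads. Each well lies on $r$ threads. A thread meets each layer at most once, and two threads share at most one well.

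Place a probe between each two consecutive wells of a thread, and a terminal at each end. Every well reads its two neighboring probes on each of its threads.

*Grids (odd $M$ only).* Divide each layer into *splitters* $u_{ij}$ and *adders* $v_{ij}$, with $1\le i,j\le n$. Give the layer its own probes $x_{ij}$ ($0\le j\le n$), $y_{ij}$ ($0\le i\le n$) and $z_{ij}$. The three remaining channels are used as follows.

| Well | Reads | Equation | Binary solutions |
|---|---|---|---|
| $u_{ij}$ | $(x_{i,j-1},\,x_{ij},\,z_{ij})$ | $x_{i,j-1}=x_{ij}=z_{ij}$ | 000, 111 |
| $v_{ij}$ | $(y_{i-1,j},\,y_{ij},\,z_{ij})$ | $y_{ij}=y_{i-1,j}+z_{ij}$ | 000, 110, 011 |

Addition is over the integers. The probes $x_{i0},x_{in},y_{0j},y_{nj}$ are terminals.

*Permitted patterns.* A well permits:

- the zero pattern;
- the pattern 11 on one thread, with zeros on all other channels;
- for odd $M$, a nonzero solution of its grid equation, with zeros on all threads.

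For even $M$, this gives $r+1$ patterns. For odd $M$, it gives $r+2$ at splitters and $r+3$ at adders. The average is $1+M/2$ in both cases, which proves the fault count.

There are at most $r(L+rK)$ threads, and for odd $M$ there are $4nK$ grid terminals. Hence $T=O(G'^\theta)$. Every probe that is not a terminal is read exactly twice, which proves the probe count.

*Flexibility.* Fix a fault $(w,\pi)$. On each thread through $w$, extend the two values prescribed by $\pi$ constantly to the respective ends.

For odd $M$, let $(\alpha,\beta,\gamma)$ be the grid part of $\pi$, and fill the layer of $w$ as follows.

- Suppose that $w=u_{ij}$. Set $x_{ij'}=\alpha$ for $j'<j$ and $x_{ij'}=\beta$ for $j'\ge j$. Set $z_{ij'}$ to $\alpha$, $\gamma$ or $\beta$ according as $j'<j$, $j'=j$ or $j'>j$. Set $y_{i'j'}=z_{ij'}\mathbf 1[i'\ge i]$.
- Suppose that $w=v_{ij}$. Set $x_{ij'}=z_{ij'}=\gamma$ for all $j'$. For $j'\ne j$, set $y_{i'j'}=\gamma\mathbf 1[i'\ge i]$. Set $y_{i'j}=\alpha$ for $i'<i$ and $y_{i'j}=\beta$ for $i'\ge i$.

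Set all remaining probes to zero. Well $w$ then shows $\pi$.

Any other well in the same layer satisfies its grid equation and lies on no thread through $w$. A well in another layer has zero grid part and lies on at most one thread through $w$, where it reads 00 or 11. All of these patterns are permitted.

*Rigidity.* A permitted pattern satisfies its grid equation and has equal values on the two probes of each thread. Let $\Delta$ be the difference of two barcodes that agree on the terminals and are permitted outside $w$. Then $\Delta$ vanishes on the terminals and satisfies these linear equations outside $w$.

Each thread probe is joined to an end of its thread without passing through $w$, so $\Delta$ vanishes on it. The same argument along rows gives $\Delta x_{ij}=0$. Then $\Delta z_{ij}=0$ whenever $u_{ij}\ne w$.

If $w=u_{ij}$, all adder equations hold, and summing them along column $j$ gives $\Delta z_{ij}=0$ as well. Finally, each $y$ probe is joined to an end of its column without passing through $w$. Hence $\Delta=0$.

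*Decoder.* The address is $(k,p,\pi)$. Checking it, computing the values $p+sk$, and converting $p$ to a grid position takes $O(\log^2G')$ gates. By the formulas above, each terminal value depends on $\pi$ and on a bounded number of comparisons of these integers with the indices of that terminal. This takes $O(\log G')$ gates per terminal. □

### S4.4 Completion of the Proofs

**Proof of the lower bound in Theorem 1.** Take the system of Lemma S4.5 with parameter $G_1$, together with that of Lemma S4.4 with $t=2$ and parameter $G_2$, on disjoint probes. Omit a system if its parameter is less than 2.

Their union is a rule system. Witnesses extend by zeros, and rigidity holds in each part. One further address bit selects between the two decoders. Apply Lemma S4.3 to this union.

For $G_1+G_2\le G$, there is an integer $E=O(G^\theta\log G)$, independent of $G_1$ and $G_2$, such that the resulting design has:

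- at most $G_1+G_2+E$ wells;
- at most $MG_1/2+E$ probes, and only $O(\sqrt G\log G)$ probes if $G_1=0$;
- a self-certifying panel of size at least $(2^M-M-1)(G_1+G_2)+MG_1/2-E$.

If $G\le E$, the claimed bound is trivial for large enough $C$. Otherwise, choose

$$G_1=\max\Big(0,\ \min\big(G-E,\ \lfloor2(P-E)/M\rfloor\big)\Big),\qquad G_2=G-E-G_1 .$$

The design uses at most $G$ wells. It uses at most $P$ probes, by the choice of $G_1$ when $G_1>0$ and by the hypothesis on $P$ when $G_1=0$. Since $MG_1/2\ge\min(P,MG/2)-O(E)$, the panel has at least $U-O(E)$ barcodes. □

**Proof of Theorem 3.** Apply Lemma S4.3 to the system of Lemma S4.4. We may take $G'=G-O(G^{1/t}\log G)$ and use at most $G$ wells and $O(G^{1/t}\log G)$ probes in total. The panel has $G'\sum_{j\ge t}\binom Mj-1$ barcodes. Since $P^{t-1}=o(G)$, inequality (S1) gives a matching upper bound for all identifiable panels. □

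## S5 Finite Numbers of Droplets

Every certificate $h$ constructed above is integer-valued. It is a sum of $O(G)$ functions of single wells, each bounded by a polynomial in $G$, because $\ell=O(\log G)$. After the translation in Lemma S1.2, we can therefore write

$$h=\sum_g\sum_{\emptyset\ne S\subseteq S_g}c_{g,S}\,\phi_S,\qquad \sum_{g,S}|c_{g,S}|\le\kappa,$$

where $\kappa\ge1$ is polynomial in $G$ for fixed $M$.

Let $\hat q_{g,S}$ be the fraction of the $D$ droplets in well $g$ in which no probe of $S$ fires. Define

$$\hat H=-\sum_{g,S}c_{g,S}\ln\hat q_{g,S},$$

with $\hat H=\infty$ if some $\hat q_{g,S}$ is zero.

**Proposition S5.1.** *Suppose that $\sum_b\lambda_b\le\Lambda$, that $0<\varepsilon\le1$, and that*

$$D\ge13\,\kappa^2\varepsilon^{-2}e^{2\Lambda}\ln(2^{M+1}G/\delta).$$

*With probability at least $1-\delta$, the rule $\hat H>\varepsilon/2$ does not flag the sample if it is on the panel, and does flag it if its total outside rate is at least $\varepsilon$.*

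*Proof.* The mean of $\hat q_{g,S}$ is $q_S=e^{-\langle\phi_S,\lambda\rangle}\ge e^{-\Lambda}$. Put $\eta=\varepsilon/(5\kappa)$. By Hoeffding's inequality and a union bound over fewer than $2^MG$ terms, with probability at least $1-\delta$ we have $|\hat q_{g,S}-q_S|\le\eta e^{-\Lambda}$ for all $g$ and $S$.

On this event, $|\ln\hat q_{g,S}-\ln q_S|\le2\eta$, and so

$$|\hat H-\langle h,\lambda\rangle|\le2\eta\kappa<\varepsilon/2 .$$

Finally, $h$ is zero on the panel and at least one on every outside barcode. Thus $\langle h,\lambda\rangle=0$ in the first case and $\langle h,\lambda\rangle\ge\varepsilon$ in the second. □
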